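# Exact Coverage under Clustering: Finite-Sample Guarantees at the Effective Sample Size

Claude

*Autonomous unpublished manuscript*

## Abstract

A cutoff fitted to independent observations can cover exactly 90% of future observations on average, whatever their distribution. When observations come in $b$ groups, the known exact method keeps one observation per group. The standard valid method keeps all of them but overcovers by an amount of order $1/b$. We show that neither loss is necessary. We construct randomized cutoffs whose average coverage equals the target at every level, for every group law and every $b$. Their coverage is within $O(1/b)$ of that of the pooled quantile, so they retain its effective sample size. We then treat a few large groups, where $1/b$ is itself the main error. Two explicit cutoffs, one valid and one exact, have errors bounded through the effective sample size alone. Three impossibility results show why simpler cutoffs cannot have these properties.

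## 1. Choosing a cutoff with a guarantee

### 1.1 A hospital example

We have scores for 5,000 patients in each of 24 hospitals. We want a cutoff that 90% of patients at a new hospital fall below. The population fraction below the fitted cutoff is its *coverage*. There are three familiar choices.

We can pool all the scores and take their 90th percentile. This uses the data well but carries no guarantee. If patients in a hospital all have the same score, average coverage is 88%.

We can keep one patient per hospital and randomize between two ranks. Average coverage is then exactly 90%. Its standard deviation is about six percentage points, however alike the hospitals are.

Or we can pool the scores and add an imaginary hospital whose scores are infinite. Average coverage is then at least 90%. But the cutoff sits at the pooled level 93.75%, even if every hospital gives the same answer. Collecting more patients does not reduce this excess.

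This paper asks whether a guarantee has to cost either the data or the excess. We call the hospitals *clusters*.

### 1.2 The results

Noonan (2026) studied the pooled quantile for $n=bm$ observations in $b$ independent clusters of size $m$. At target $p$, its first-order coverage variance is $p(1-p)/n_{\rm eff}(p)$, where

$$n_{\rm eff}(p)=\frac n{D(p)},\qquad D(p)=1+(m-1)\rho_I(p).$$

Here $\rho_I(p)$ is the within-cluster correlation of the indicators of falling below the population quantile. He pointed out that the exact rank guarantee is lost, and that $\rho_I$ does not determine the resulting bias. He left the bias, and accuracy with few clusters, as open questions.

Theorem 1 removes the bias. It gives cutoffs with average coverage exactly $p$ and the same first-order variance as the pooled quantile. They need no knowledge of the dependence.

Theorem 2 removes the $1/b$ excess. It gives a deterministic cutoff with average coverage at least $p$. Its mean absolute coverage error is at most a constant times

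$$\sigma=\sup_{0<u<1}\sqrt{u(1-u)/n_{\rm eff}(u)}.$$

This holds whenever $b\ge2$ and $p\le b/(b+1)$, and the condition on $p$ is necessary. In the example, suppose each hospital's own 90% cutoff covers at least 88% of every other hospital. The new cutoff then uses a level of at most 90.2%. A randomized version is exact and has the same order of error.

Section 2 proves Theorem 1. Section 3 explains why its construction cannot be much simpler. Section 4 treats few clusters. Sections 5–7 discuss use, earlier work and remaining questions.

### 1.3 Consequences for conformal prediction

The cutoffs of Theorem 1 increase with $p$. The smallest level that accepts a test score is therefore exactly uniform. This extends the smoothed conformal $p$-value to clustered data without subsampling.

The proofs of both theorems use each cluster only through its distribution function. They therefore also cover conformal risk control for a right-continuous monotone loss that runs from one to zero. The expected loss can be made to equal its target. Alternatively, the usual worst-case correction can be replaced by one proportional to the observed disagreement between losses.

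## 2. An exact cutoff next to the pooled quantile

### 2.1 Setup

A cluster is a nonempty finite list of real scores. Clusters $1,\dots,b$ form the reference sample. The test score is a uniformly chosen member of cluster $0$. Guarantees use the first assumption below, and statements about precision use the second.

- **(A1)** The $b+1$ clusters are exchangeable.
- **(A2)** The clusters are independent and identically distributed.

Dependence within a cluster is unrestricted. Sizes may be random and informative. Each cluster receives equal weight, which is ordinary pooling when sizes are equal.

To handle ties, attach an independent uniform number to the test score and order pairs lexicographically. A *cutoff* is a pair $q=(t,v)\in\mathbb R\times[0,1]$, or $\pm\infty$. It *accepts* the pairs that do not exceed it. Put

$$G_j(q)=(\text{fraction of cluster }j\text{ below }t)+v\,(\text{fraction equal to }t).$$

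This is the distribution function of an atomless probability measure on pairs. We write $G_j[f]$ for the integral of $f$ under that measure. Under (A2) with continuous scores, $v$ has no effect on coverage.

For a set $B$ of clusters, let $Y_B=\sum_{j\in B}G_j$. Write $[b]=\{1,\dots,b\}$ and $Y=Y_{[b]}$. The function $Y_B$ takes every value in $[0,|B|]$. The probability integral transform gives

$$\sum_{j\in B}G_j[f(Y_B)]=\int_0^{|B|}f(y)\,dy. \tag{1}$$

The *pooled $u$-quantile* of $B$ is the least $q$ with $Y_B(q)\ge u|B|$. It is $+\infty$ if $u>1$.

A fitted cutoff $\hat q$ is *valid* if $\mathbb E G_0(\hat q)\ge p$ under every law satisfying (A1). It is *exact* if equality always holds. Under (A2), let $F=\mathbb EG_1$. The coverage is then $C=F(\hat q)$, and $\mathbb EC=\mathbb EG_0(\hat q)$.

### 2.2 Statement and proof

> **Theorem 1.** There are absolute constants $K_0,c>0$ with the following property. For every $b\ge1$, there are randomized cutoffs $\hat q_p$, $0<p<1$, nondecreasing in $p$, such that:
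>
> **(i)** Under (A1), $\mathbb EG_0(\hat q_p)=p$ for every $p$.
>
> **(ii)** For every reference sample, every $p$ and every $y>0$,
> $$\mathbb P\big\{|Y(\hat q_p)-bp|>y\ \big|\ \text{reference sample}\big\}\le K_0e^{-cy^{1/4}}.$$

Part (ii) says that the pooled level $Y(\hat q_p)/b$ is $p+O(1/b)$, with all moments controlled.

We start from a smoothed pooled quantile and correct its leave-one-out error. Each correction creates a smaller error, which we correct in turn with a wider kernel. After about $b/2$ rounds, the error is exponentially small for every sample. An exponentially small probability of an infinite cutoff then cancels it.

**Proof.** *Step 1: kernels.* Let $\kappa\ge1$ and $s_a=4\kappa(a+1)^2$. Appendix A.1 constructs positive even probability densities $\psi_0,\psi_1,\dots$ that extend to entire functions. For an absolute constant $M\ge1$, all real $y$ and all complex $z$, they satisfy

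$$|\psi_a(y+z)|\le Me^{|z|/s_a}\psi_a(y),\qquad |\psi_a'(y+z)|\le \frac M\kappa e^{|z|/s_a}\psi_a(y). \tag{2}$$

On the real line they also satisfy

$$(4M^2)^{-a}\psi_0\le\psi_a\le2^a\psi_0,\qquad \int_{|u|>y}\psi_0(u)\,du\le K_\kappa e^{-c_\kappa y^{1/4}}, \tag{3}$$

and $\psi_0$ vanishes at infinity.

Let $\Psi$ be the distribution function of $\psi_0$. For real $x$, set

$$A(x)=\int_0^b\Psi(x-y)\,dy.$$

This function increases strictly from $0$ to $b$. Let $L=\lfloor b/2\rfloor$. For $1\le a\le L$, define

$$f_0(y)=\Psi(x-y),\qquad f_a(y)=\frac{\psi_a(x-y)}{Z_a},\qquad Z_a=\int_0^{b-a}\psi_a(x-y)\,dy.$$

We suppress the dependence on $x$ where it is clear.

*Step 2: a telescoping identity.* Let $\mathbf i=(i_1,\dots,i_a)$ be a tuple of distinct clusters, and let $B$ be a set disjoint from it. Define $T_0=1$. For $j$ outside $\mathbf i$ and $B$, define

$$T_{a+1}(\mathbf i,j;B)=T_a(\mathbf i;B\cup j)\,G_j[f_a(Y_{B\cup j})]-T_a(\mathbf i;B)\,G_j[f_a(Y_B)]. \tag{4}$$

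Write $S^{(a)}$ for the $a$-tuples of distinct members of $S$. For a set $S$ of $b-1$ clusters, put

$$h_S(q,x)=\sum_{a=0}^L\ \sum_{\mathbf i\in S^{(a)}}T_a(\mathbf i;S\setminus\mathbf i)\,f_a\big(Y_{S\setminus\mathbf i}(q)\big). \tag{5}$$

This depends only on the clusters in $S$. Its first term is $\Psi(x-Y_S(q))$. Abbreviate $h_{[b]\setminus j}$ to $h_{-j}$, and call its $a$th term $h_{-j}^{(a)}$.

Let $\Lambda_0=A(x)$. For $a\ge1$, let $\Lambda_a=\sum_{\mathbf i\in[b]^{(a)}}T_a(\mathbf i;[b]\setminus\mathbf i)$.

Sum (4) over $(\mathbf i,j)\in[b]^{(a+1)}$, taking $B$ to be the remaining reference clusters. In the first product, $B\cup j=[b]\setminus\mathbf i$ does not depend on $j$. By (1), the sum over $j$ of $G_j[f_a(Y_{[b]\setminus\mathbf i})]$ equals $A(x)$ when $a=0$ and one otherwise. Hence

$$\Lambda_{a+1}=\Lambda_a-\sum_jG_j[h_{-j}^{(a)}].$$

Writing $\Lambda=\Lambda_{L+1}$, we obtain, for every sample,

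$$\sum_{j=1}^bG_j[h_{-j}(\cdot,x)]=A(x)-\Lambda(x). \tag{6}$$

*Step 3: the corrections are small.* Appendix A.2 proves two sets of bounds, with a constant $K\ge1$ that depends only on $M$. For $S\subseteq[b]$ and $1\le a\le L+1$,

$$\sum_{\mathbf i\in S^{(a)}}|T_a(\mathbf i;S\setminus\mathbf i)|\le\kappa\Big(\frac K\kappa\Big)^aA'(x),\qquad \sum_{\mathbf i\in S^{(a)}}|\partial_xT_a(\mathbf i;S\setminus\mathbf i)|\le\Big(\frac K\kappa\Big)^aA'(x). \tag{7}$$

For $1\le a\le L$ and real $y,y'$ with $|y'-y|\le a$,

$$A'(x)\max\big\{f_a(y'),\ \kappa|f_a'(y')|,\ \kappa|\partial_xf_a(y')|\big\}\le K^a\psi_0(x-y). \tag{8}$$

Fix $\kappa=5K^2$. Then $\sum_{a\ge1}(K^2/\kappa)^a=1/4$.

*Step 4: $h_S$ is an acceptance probability.* Put $y=Y_S(q)$, and note that $|Y_{S\setminus\mathbf i}(q)-y|\le a$. Substituting (7) and (8) into (5) gives

$$|h_S-\Psi(x-y)|\le\tfrac\kappa4\psi_0(x-y),\qquad |\partial_xh_S-\psi_0(x-y)|\le\tfrac12\psi_0(x-y).$$

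Thus $h_S$ increases in $x$ from zero to one. Integrating the second bound from either end gives

$$0\le h_S\le\tfrac32\Psi(x-y),\qquad 0\le1-h_S\le\tfrac32\Psi(y-x). \tag{9}$$

Next fix $x$ and vary $q$. Increments of $Y_{S\setminus\mathbf i}$ are bounded by those of $Y_S$. So $Y_{S\setminus\mathbf i}(q)$ is a 1-Lipschitz function of $y$, and $h_S$ is a Lipschitz function of $y$. By (7) and (8), its derivative in $y$ is at most $-\psi_0(x-y)+\frac14\psi_0(x-y)$ almost everywhere. Therefore $h_S$ is nonincreasing in $q$.

*Step 5: cancelling the last error.* Let $\varepsilon=2^{-b}$. By (7),

$$|\Lambda'(x)|\le5^{-(L+1)}A'(x)\le\varepsilon A'(x),$$

and $\Lambda(x)\to0$ as $|x|\to\infty$. Hence $(\varepsilon A+\Lambda)/b$ is nondecreasing, with limits $0$ and $\varepsilon$. Define

$$H(q,x)=\frac1{1+\varepsilon}\left\{\frac1b\sum_{j=1}^bh_{-j}(q,x)+\frac{\varepsilon A(x)+\Lambda(x)}b\right\}.$$

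This function is computed from the reference sample. It lies in $[0,1]$, is nonincreasing in $q$, and is nondecreasing in $x$.

Let $x_p=A^{-1}(bp)$, which is not random. Draw one independent uniform $W$, and set

$$\hat q_p=\sup\{q\in\mathbb R\times[0,1]:H(q,x_p)>W\},$$

with $\sup\emptyset=-\infty$. These cutoffs are nondecreasing in $p$. Averaging $G_0(\hat q_p)$ over $W$ gives $G_0[H(\cdot,x_p)]$.

The function $h_{-j}$ uses neither cluster $0$ nor cluster $j$. Exchanging those two clusters gives $\mathbb EG_0[h_{-j}]=\mathbb EG_j[h_{-j}]$. By (6),

$$\mathbb EG_0(\hat q_p)=\frac{A(x_p)-\mathbb E\Lambda(x_p)+\varepsilon A(x_p)+\mathbb E\Lambda(x_p)}{(1+\varepsilon)b}=p.$$

This proves (i).

*Step 6: distance from the pooled quantile.* Let $\zeta$ have density $\psi_0$, and put $\mu=\mathbb E|\zeta|$. Let $\Pi$ denote truncation to $[0,b]$. Then $A(x)=\mathbb E\,\Pi(x-\zeta)$, so $|bp-\Pi(x_p)|\le\mu$.

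Take $y>\mu$. The event $Y(\hat q_p)>bp+y$ is empty unless $bp+y<b$. In that case $\Pi(x_p)<b$, so $x_p\le bp+\mu$. Choose $q$ with $Y(q)=bp+y$. Given the sample, the event has probability at most $H(q,x_p)$. Since $Y_{[b]\setminus j}(q)\ge bp+y-1$ and $y<b$, (9) gives

$$H(q,x_p)\le\tfrac32\Psi(\mu+1-y)+2^{-y}.$$

For the lower deviation, we may assume $bp-y>0$, and then $x_p\ge bp-\mu$. At a point with $Y(q)=bp-y$, (9) gives the same bound for $1-H(q,x_p)$. The tail bound in (3) proves (ii), after enlarging $K_0$ to cover small $y$. $\square$

### 2.3 The effective sample size is retained

> **Corollary 1.** Assume (A2). Let $\tilde q$ be any cutoff with $|Y(\tilde q)-bp|\le2$. For an absolute constant $K_1$,
> $$\mathbb E\{F(\hat q_p)-F(\tilde q)\}^2\le K_1/b^2.$$
> In particular, suppose clusters have fixed size $m$, exchangeable members and a continuous marginal. Then $C=F(\hat q_p)$ has mean $p$ for every $b$, and as $b\to\infty$,
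> $$\sqrt n\,(C-p)\xrightarrow{d}\mathcal N\big(0,p(1-p)D(p)\big),\qquad n\operatorname{Var}C\to p(1-p)D(p).$$

**Proof.** Let $I_y=\{q:|Y(q)-bp|\le y\}$. Add two independent clusters, and let $Y^+$ be the sum over all $b+2$. Then $I_y$ lies in

$$J=\{q:bp-y\le Y^+(q)\le bp+y+2\}.$$

The set $J$ is symmetric in the $b+2$ clusters. By (1), their total mass on $J$ is at most $2y+2$. Therefore

$$\mathbb EF(I_y)^2=\mathbb E\,G_{b+1}(I_y)G_{b+2}(I_y)\le\mathbb E\,G_{b+1}(J)G_{b+2}(J)\le\frac{(2y+2)^2}{(b+1)(b+2)}.$$

Let $y\ge2$ be the least integer with $\hat q_p\in I_y$. The two coverages differ by at most $F(I_y)$. Theorem 1(ii) bounds the probability of each value of $y$ conditionally on the sample. Summing over $y$ proves the first claim.

Theorem 1 of Noonan (2026) gives both limits for the order statistic of rank $k=\lceil(n+1)p\rceil$. His centering $k/(n+1)$ is within $1/(n+1)$ of $p$. With a suitable $v$, that order statistic satisfies the condition on $\tilde q$. Since $n/b^2\to0$, both limits transfer. $\square$

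## 3. Simpler cutoffs cannot be both exact and precise

The function $H$ has two unusual features. Its value at $q$ uses data away from $q$. It also allows rare cutoffs far from the pooled quantile. Both features are necessary.

In this section, clusters have fixed size $m\ge2$. Exactness is required only for independent, identically distributed clusters with exchangeable members and a continuous marginal.

### 3.1 Counts alone force subsampling

Let $X_j(t)$ count the members of cluster $j$ below $t$. Call a randomized cutoff a *count rule* if it accepts each score $t$ outside the sample with probability $\eta(X_1(t),\dots,X_b(t))$, for a fixed function $\eta$. Pooled quantiles with fixed or independently randomized ranks are count rules. So are single and repeated subsampling.

> **Proposition 1.** Every exact count rule has the coverage law obtained by keeping one member per cluster and using an independently randomized rank. Hence $\operatorname{Var}C\ge p(1-p)/(b+2)$, even when all $n$ observations are independent.

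**Proof.** Permuting the clusters at random does not change the law of $C$. We may therefore assume that $\eta$ is symmetric.

Take an increasing lattice path from $0$ to $(m,\dots,m)$ in $\{0,\dots,m\}^{b+1}$. Assign the interval $(r,r+1)$ to its $r$th step. Let $P_i$ be the law of a cluster with one uniform point in the interval of each step in direction $i$, listed in random order.

Under the mixture $\sum_i\lambda_iP_i$, the bias $\mathbb EC-p$ is a homogeneous polynomial of degree $b+1$ in the weights. It vanishes on the simplex, so its coefficient of $\prod_i\lambda_i$ vanishes. This says

$$\sum_{\text{steps }x\to x+e_i}\eta(x_{-i})=(b+1)mp.$$

The total is the same for every path. Two paths to a point $x$ have a common continuation, so their partial sums agree. Call the common value $\Phi(x)$. Then $\Phi(x+e_i)-\Phi(x)=\eta(x_{-i})$, which does not depend on $x_i$. Thus $\Phi$ is affine in each coordinate, and so is $\eta$.

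It follows that $\eta(x)=\mathbb E\,\eta(mB_1,\dots,mB_b)$, for independent Bernoulli variables with means $x_j/m$. By symmetry, the integrand is $g(\sum_jB_j)$ for some function $g$. Because the rule is a cutoff, $g$ is nonincreasing with values in $[0,1]$. So $g(k)=\mathbb P(J>k)$ for a random rank $J\in\{0,\dots,b+1\}$. This is the stated subsampling rule.

The moments of uniform order statistics give $\mathbb EJ=(b+1)p$ and $\mathbb EC^2=\mathbb E[J(J+1)]/\{(b+1)(b+2)\}$. Jensen's inequality gives the variance bound. $\square$

### 3.2 Distant cutoffs must sometimes occur

> **Proposition 2.** There is a cluster law under which every exact cutoff satisfies
> $$\mathbb P\{Y(\hat q)/b\ge1-1/m\}\ge p\,(2m-1)^{-b}.$$

For $p<1-1/m$, the tail bound in Theorem 1(ii) therefore cannot be replaced by a sure bound independent of $b$.

**Proof.** Under $P$, let all $m$ scores be independent and uniform on $(0,1)$. Under $P'$, replace a randomly chosen score by a uniform score on $(1,2)$.

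Average coverage under $(1-\lambda)P+\lambda P'$ is a polynomial in $\lambda$. It equals $p$ on $[0,1]$, and hence also at $\lambda=m$. The signed measure $mP'-(m-1)P$ has the uniform law on $(1,2)$ as its marginal. So only cutoffs above $1$ contribute at $\lambda=m$.

The absolute value of this signed measure is at most $(2m-1)Q$, where $Q=\{mP'+(m-1)P\}/(2m-1)$. Thus $p\le(2m-1)^b\,\mathbb P_Q(\hat q>1)$. Under $Q$, a cutoff above $1$ exceeds at least $m-1$ members of every cluster. $\square$

## 4. A few large clusters

An error of order $1/b$ is negligible when $n_{\rm eff}$ is much smaller than $b^2$. With a few large and similar clusters, it dominates. We now remove it.

Under (A2), define

$$\sigma^2=\sup_q\operatorname{Var}\{Y(q)/b\}.$$

For equal sizes and a continuous marginal, this is the quantity in Section 1.2. For independent observations, $\sigma=1/(2\sqrt n)$.

### 4.1 Two explicit cutoffs

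Let $\xi_l$ be the $p$-quantile of cluster $l$, so that $G_l(\xi_l)=p$. Apply each cluster's cutoff to every reference cluster, and record

$$d=\max_{k,l}\{p-G_k(\xi_l)\},\qquad R=\max_{k,l}|p-G_k(\xi_l)|.$$

Then $0\le d\le R\le1$. Let $Q_{-k}(u)$ be the pooled $u$-quantile with cluster $k$ omitted.

The **deterministic cutoff** is

$$\hat q=\max_k\,Q_{-k}\Big(p+\frac{2d}{b-1}\Big). \tag{10}$$

For the second cutoff, put $\beta=\min(p,1-p)$. Let $R_{-k}$ be $R$ computed without cluster $k$, and set

$$\tau_k=Q_{-k}(p),\qquad w_k=\frac{R_{-k}}{\beta(b-2)-1},\qquad \bar w=\frac1b\sum_kw_k,$$

$$r=\frac1b\sum_k(1-w_k)\{G_k(\tau_k)-p\}.$$

The **randomized cutoff** is

$$\hat q=\begin{cases}\tau_k&\text{with probability }(1-w_k)/b,\quad k=1,\dots,b,\\ +\infty&\text{with probability }p\bar w-r,\\ -\infty&\text{with probability }(1-p)\bar w+r.\end{cases} \tag{11}$$

### 4.2 Statement and proof

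> **Theorem 2.**
>
> **(i)** If $b\ge2$ and $p\le b/(b+1)$, cutoff (10) is valid. Under (A2), $\mathbb P(|C-p|>y)\le(21\sigma/y)^2$ for all $y>0$, and $\mathbb E|C-p|\le42\sigma$.
>
> **(ii)** If $b\ge2+2/\beta$, cutoff (11) is well defined and exact. Under (A2), $\mathbb E|C-p|\le58\sigma$.

The reference sample cannot reveal that the test cluster is unusual. But whenever that cluster is among the reference clusters, it raises $d$. The proof shows that these higher cutoffs compensate for the case in which it is missed.

**Proof.** *Validity of (10).* Fix all $b+1$ clusters. Let $q_i$ and $d_i$ be the cutoff and discrepancy computed without cluster $i$. By exchangeability, it suffices to prove

$$\sum_{i=0}^bG_i(q_i)\ge(b+1)p.$$

Let $\xi^\circ$ be the second smallest of $\xi_0,\dots,\xi_b$, counting multiplicity. A pooled quantile at a level of at least $p$ is no smaller than the least $\xi_l$ in its pool. In (10), consider omitting the reference cluster with the least $\xi_l$. This shows that $q_i\ge\xi^\circ$ for every $i$.

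Let $k$ minimize $G_k(\xi^\circ)$, and call the minimum $a$. For $i\ne k$, the reference sample contains $k$. It also contains some $l$ with $\xi_l\le\xi^\circ$. Hence $d_i\ge p-a$.

Choose $j\ne k$ with the least $q_j$. If $q_j=+\infty$, the sum is at least $b\ge(b+1)p$. Otherwise, the term in (10) that omits $k$ gives

$$\sum_{i\ne j,k}G_i(q_i)\ge\sum_{i\ne j,k}G_i(q_j)\ge(b-1)p+2(p-a).$$

Clusters $j$ and $k$ contribute at least $a$ each. The total is at least $(b+1)p$.

*The probabilities in (11).* They sum to one. The condition on $b$ gives $0\le w_k\le1$. It remains to show that $|r|\le\beta\bar w$.

Put $e_k=G_k(\tau_k)-p$. Each $\tau_k$ lies between the least and greatest $\xi_l$, so $|e_k|\le R$. Also $Y(\tau_k)-bp=e_k$. Monotonicity gives

$$Y(\min_k\tau_k)-bp\le\sum_ke_k\le Y(\max_k\tau_k)-bp.$$

Therefore $|\sum_ke_k|\le R$.

Let $w=R/\{\beta(b-2)-1\}$. One pair of clusters attains $R$. So $w_k\le w\le1$, with $w_k=w$ for all but at most two indices. Hence

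$$b|r|\le(1-w)R+2wR\le R+w=\beta(b-2)w\le\beta b\bar w.$$

*Exactness of (11).* Neither $w_k$ nor $\tau_k$ uses cluster $k$. Exchanging clusters $0$ and $k$ gives

$$\mathbb EG_0(\hat q)=\mathbb E\Big[\frac1b\sum_k(1-w_k)G_k(\tau_k)+p\bar w-r\Big]=p.$$

*The size of the discrepancies.* Assume (A2). For $0<u<1$, choose $t_u$ with $F(t_u)=u$, and put $\delta_k(u)=G_k(t_u)-u$. These variables are independent across $k$, with mean zero and variance at most $b\sigma^2$. Chebyshev's inequality gives

$$\mathbb P\Big\{\max_k|\delta_k(u)|\ge z\Big\}\le\frac{b^2\sigma^2}{z^2},\qquad \mathbb P\Big\{\Big|\sum_k\delta_k(u)\Big|\ge z\Big\}\le\frac{b^2\sigma^2}{z^2}. \tag{12}$$

Suppose $z<p$ and every $|\delta_k(p-z)|$ is below $z$. Then every $\xi_l$ exceeds $t_{p-z}$, so $d<2z$. For $z\ge p$, that conclusion is automatic. The same argument at level $p+z$ controls the upward discrepancies. Thus

$$\mathbb P(d\ge2z)\le\frac{b^2\sigma^2}{z^2},\qquad\mathbb P(R\ge2z)\le\frac{2b^2\sigma^2}{z^2}. \tag{13}$$

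A nonnegative variable whose tail at $y$ is at most $(s/y)^2$ has mean at most $2s$. In particular, $\mathbb ER\le6b\sigma$.

*The error of (10).* If $C<p-y$, every leave-one-out average at $t_{p-y}$ is at least $p$. So is the full average. This has probability at most $\sigma^2/y^2$.

If $C>p+y$, then for some $k$,

$$(b-1)y<2d+\delta_k(p+y)-\sum_l\delta_l(p+y).$$

Take $z=(b-1)y/6$. Either $d\ge2z$, or one of the events in (12) occurs. The two tails together have probability at most

$$\Big\{1+108\Big(\frac b{b-1}\Big)^2\Big\}\frac{\sigma^2}{y^2}\le\Big(\frac{21\sigma}y\Big)^2.$$

Integration completes (i).

*The error of (11).* Here $b\ge6$. Chebyshev's inequality at $t_{p-y}$ and $t_{p+y}$ gives

$$\mathbb P\{|F(\tau_k)-p|>y\}\le\frac{2b\sigma^2}{(b-1)y^2}.$$

So the finite cutoffs contribute at most $4\sigma$ to $\mathbb E|C-p|$. The infinite cutoffs contribute

$$\mathbb E\{2p(1-p)\bar w+(2p-1)r\}\le3\beta\,\mathbb E\bar w\le\frac{6\,\mathbb ER}{b-2}\le54\sigma.\qquad\square$$

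Cutoff (10) always satisfies $0\le Y(\hat q)-bp\le2$. Indeed, every leave-one-out average at $\hat q$ is at least $p$, and $Y(\hat q)-bp\le2d+1-p$ with $d\le p$. By Corollary 1, this cutoff also has the pooled quantile's limit law when $m$ is fixed.

### 4.3 Two limits on improvement

The *hierarchical conformal cutoff* is the pooled quantile at level $(b+1)p/b$. It is the third choice in Section 1.1.

> **Proposition 3.** Fix $b\ge2$. For each $m$, take a cutoff that is valid for clusters of size $m$. Apply it to independent uniform observations.
>
> **(i)** If $p>b/(b+1)$, then $\mathbb P(C=1)\ge(b+1)p-b$ for every $m$.
>
> **(ii)** Suppose $1/2<p<b/(b+1)$, and the cutoff never exceeds the hierarchical conformal cutoff. Then
> $$\liminf_{m\to\infty}\mathbb P\Big\{C\ge p+\frac{2p-1}{b-1}\Big\}\ge\frac{b-(b+1)p}{b-1}>0.$$

**Proof.** Take $b$ clusters of independent uniforms and one cluster whose scores all equal $x\in(0,1]$. Put them in random order, so that (A1) holds. Let $\gamma$ be the average coverage of a uniform test score when the special cluster is in the reference sample. Validity requires

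$$(b+1)p\le\mathbb P(C\ge x)+b\gamma.$$

For (i), take $x=1$ and use $\gamma\le1$.

For (ii), take $x=\{(b+1)p-1\}/(b-1)$. With the special cluster in the sample, the hierarchical cutoff converges to $x$ by the law of large numbers. Thus $\limsup_m\gamma\le x$, and substitution gives the bound. $\square$

Here $\sigma\to0$ as $m\to\infty$. Part (i) therefore shows that the range of $p$ in Theorem 2(i) is sharp. Part (ii) shows that no uniform improvement of the hierarchical cutoff can satisfy Theorem 2. To be accurate when clusters agree, a valid rule must sometimes be more cautious when they disagree.

## 5. Using the results

Cutoffs (10) and (11) need only cluster quantiles and leave-one-out quantiles. At $p=0.9$, the first needs nine clusters and the second needs 22. Cutoff (10) raises the level by $2d/(b-1)$, where the hierarchical cutoff raises it by $p/b$. It is most useful when clusters are large and similar.

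The choice between methods should be made before seeing the data. By Proposition 3(ii), the smaller of cutoff (10) and the hierarchical cutoff is not valid in general.

Theorem 1 is mainly a statement of what is possible. Its constants are large, and the full series (5) is expensive. Stopping at a fixed depth $L_0\le b/2$ leaves polynomially many terms. With $\varepsilon=5^{-(L_0+1)}$, the same proof gives exactness and adds at most $2\varepsilon$ to the tail bound.

These guarantees concern average coverage. A guarantee $\mathbb P(C\ge p)\ge1-\eta$ for all cluster laws must keep an excess of order $1/b$. To see this, start with independent uniforms and replace each cluster, with probability $1/(2b)$, by one with scores above $1$. The reference sample is unchanged with probability at least one half. For $p\le1-1/(2b)$, it follows that $C\ge p+p/(2b)$ with probability at least $1-2\eta$ under the original law.

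## 6. Relation to existing methods

### 6.1 Coverage under clustering

Smoothed conformal prediction is exact for exchangeable observations (Vovk, Gammerman and Shafer, 2005). Dunn, Wasserman and Ramdas (2023) study pooling and subsampling for two-layer data. Their pooling guarantee is asymptotic, and a single subsample uses only $b$ observations.

Lee, Barber and Willett (2023) introduce the hierarchical conformal cutoff. Without ties, its average coverage lies between $p$ and $p+2/(b+1)$. Conformal risk control has the same form and a similar gap (Angelopoulos et al., 2024). Theorem 1 closes this gap without changing the first-order variance.

Bai and Ramdas (2026) are closest to Theorem 2. They characterize validity through losses on augmented samples, and use the unspent budget to improve conformal risk control uniformly. Our validity proof also checks a sum over the augmented sample. Proposition 3(ii) shows that our error bound lies beyond any valid rule that is never more conservative than the original. Mallick et al. (2026) extend hierarchical conformal prediction in another direction, using observations from the test cluster.

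Ramos, Graziadei and Cabezas (2026) give the coverage law for perfectly duplicated clusters. Noonan (2026) gives the first-order law for general clusters. Those results describe the pooled quantile, whereas ours modify it. Noonan's theorem enters only in the last step of Corollary 1.

### 6.2 Sources of the techniques

Repeated leave-one-out bias correction is the idea of the higher-order jackknife (Schucany, Gray and Owen, 1971). In auction design, rebates computed from the other bidders can leave an exponentially small budget imbalance (Guo and Conitzer, 2009; Moulin, 2009). Identity (6) is in that spirit. Here the corrected function must also remain the acceptance probability of a cutoff, at every level and for every sample.

The product in Appendix A.1 follows Ingham (1934). The polynomial arguments of Section 3 go back to Halmos (1946). Proposition 1 is a clustered counterpart of Robbins's (1944) characterization of distribution-free tolerance limits as order statistics. The contamination argument in Section 5 is that of Bahadur and Savage (1956).

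## 7. Scope and further questions

The target weights clusters equally. With informative sizes, a target that weights observations equally is a different problem. The precision bounds also require independent clusters.

The two theorems use different cutoffs. Theorem 1 gives nested cutoffs and mean-square control at distance $1/b$ from the pooled quantile. Theorem 2 has no $1/b$ term, but treats one level and controls mean absolute error. We have not shown that one rule can have all these properties. The quantity $\sigma$ also takes a supremum over levels, and a bound local to $p$ would be sharper.

Finally, the best tail in Theorem 1(ii) is unknown. At a fixed distance in pooled level, our upper bound is $K_0\exp(-cb^{1/4})$, with $c$ depending on the distance. Proposition 2 gives a lower bound exponential in $b$.

## Appendix A: Technical details

### A.1 The kernels

Write $\operatorname{sinc}w=\sin(w)/w$. For complex $w$, we have $|\operatorname{sinc}w|\le e^{|\operatorname{Im}w|}\min(1,1/|w|)$. The entire function

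$$\varphi(z)=\prod_{k\ge1}\operatorname{sinc}^2\frac z{4k^2}$$

is even, nonnegative on the real line, and equal to one at zero.

Each factor with $k\le\sqrt{|z|/8}$ gains a factor of at most $1/4$ from the minimum. Also $\sum_k1/(2k^2)<0.9$. Therefore

$$|\varphi(z)|\le4\exp\big(0.9|\operatorname{Im}z|-\sqrt{|z|}/3\big).$$

Let $\omega(y)=\exp(-\sqrt{|y|}/4)$. Let $\psi$ be the convolution $\varphi*\omega$, normalized to be a probability density. It is even and entire. For real $y$ and $u$, the ratio $\omega(y+u)/\omega(y)$ lies between $e^{-\sqrt{|u|}/4}$ and $e^{\sqrt{|u|}/4}$. Applying this inside the convolution gives, for absolute constants $c_1,c_2>0$,

$$\psi(y)\ge c_1\omega(y),\qquad|\psi(y+z)|\le c_2\,e^{0.9|z|+\sqrt{|z|}/4}\,\omega(y).$$

So there is an absolute $M\ge1$ with

$$\omega/M\le\psi\le M\omega,\qquad|\psi(y+z)|\le Me^{|z|}\psi(y).$$

Define

$$g_j(y)=\frac1{s_j}\psi\Big(\frac y{s_j}\Big),\qquad\psi_a=\sum_{j\ge a}2^{a-j-1}g_j.$$

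The series converges locally uniformly in the complex plane. Each term satisfies the first bound in (2), because $s_j\ge s_a$. Cauchy's estimate on a circle of radius $s_a$ gives the second, because $e/s_a\le1/\kappa$.

The definition gives $\psi_{a+1}\le2\psi_a$. Since $s_{j+1}\le4s_j$ and $\omega$ decreases in $|y|$, we have $g_j\le4M^2g_{j+1}$. Hence $\psi_a\le4M^2\psi_{a+1}$. These are the comparisons in (3).

For the tail, the terms of $\psi_0$ with $j\ge y^{1/4}$ have total weight at most $2^{-y^{1/4}}$. For the other terms and $y\ge1$, we have $y/s_j\ge\sqrt y/(16\kappa)$. The bound $\psi\le M\omega$ then completes (3). Dominated convergence shows that $\psi_0$ vanishes at infinity.

### A.2 Proof of (7) and (8)

Let $1\le a\le L$, so that $2a\le b$ and $e^{a/s_a}\le2$. Shift the interval $[b-a,b]$ left by $a$ and apply (2). This gives

$$\int_0^b\psi_a(x-y)\,dy\le3MZ_a. \tag{14}$$

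Also $|\partial_xZ_a|\le(M/\kappa)Z_a$. Thus, for real $y$ and complex $z$,

$$|f_a(y+z)|\le Me^{|z|/s_a}f_a(y),\qquad |f_a'(y+z)|,\ |\partial_xf_a(y+z)|\le\frac{2M}\kappa\,Me^{|z|/s_a}f_a(y). \tag{15}$$

Recall that $A'(x)=\int_0^b\psi_0(x-y)\,dy$. By (3) and (14),

$$A'(x)f_a(y)\le3M(8M^2)^a\psi_0(x-y).$$

Together with (15), this proves (8) for $K=96M^5$.

For (7), let $1\le a\le L+1$ and $B=S\setminus\mathbf i$. Let $\Delta_z$ denote the value at $z=1$ minus the value at $z=0$. Induction on (4) gives

$$T_a(\mathbf i;B)=\int\Delta_{z_1}\cdots\Delta_{z_a}\prod_{k=1}^af_{k-1}(y_k)\ \prod_{k=1}^adG_{i_k}(q_k),\qquad y_k=Y_B(q_k)+\sum_{l=k}^az_lG_{i_l}(q_k).$$

The variable $z_1$ occurs only in $y_1$, and

$$\Delta_{z_1}f_0(y_1)=-G_{i_1}(q_1)\int_0^1\psi_0(x-y_1)\,dz_1.$$

Fix $z_1\in[0,1]$. The function

$$\Theta=\psi_0(x-y_1)\prod_{k=2}^af_{k-1}(y_k)$$

is entire in $z_2,\dots,z_a$. Its mixed difference is the integral of its mixed derivative over the unit cube. By Cauchy's estimate, this is at most $\kappa^{1-a}\sup|\Theta|$, where each $z_l$ ranges within distance $\kappa$ of $[0,1]$.

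On that region, $|y_k-Y_S(q_k)|\le a(\kappa+1)\le2a\kappa$. The widening of the kernels gives $\sum_{k\ge0}1/s_k\le1/(2\kappa)$. So (2) and (15) imply

$$|\Theta|\le(eM)^a\,\psi_0\big(x-Y_S(q_1)\big)\prod_{k=2}^af_{k-1}\big(Y_S(q_k)\big).$$

The right side does not depend on $\mathbf i$. Sum over all tuples in $S$, now allowing repeated indices. The integral factorizes, and (1) evaluates each factor. The first is at most $A'(x)$. By (14), each other factor is at most $3M$. Therefore

$$\sum_{\mathbf i\in S^{(a)}}|T_a(\mathbf i;S\setminus\mathbf i)|\le\kappa\Big(\frac{3eM^2}\kappa\Big)^aA'(x).$$

Differentiating $\Theta$ in $x$ produces $a$ terms. By (2) and (15), each obeys the bound for $\Theta$ multiplied by $2M/\kappa$. Since $2Ma\le(2M)^a$,

$$\sum_{\mathbf i\in S^{(a)}}|\partial_xT_a(\mathbf i;S\setminus\mathbf i)|\le\Big(\frac{6eM^3}\kappa\Big)^aA'(x).$$

Both parts of (7) follow with $K=96M^5$. $\square$
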